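Claude

*Autonomous unpublished manuscript*

Technical Note

# The Loss Bound for Greedy Policies from a Single Backup

**Abstract.** Singh and Yee (1994) proved that, in a Markov decision process with discount factor $\gamma$, a policy that is greedy for an $\epsilon$-approximation of the optimal value function loses at most $2\gamma\epsilon/(1-\gamma)$. The standard proofs estimate the effect of the error on an optimal action, estimate its effect on the greedy action, and then solve a recursion for the loss. This note gives a proof that needs only the first estimate. Lowering the approximation by a suitable constant leaves its greedy policies unchanged and produces a function that a greedy backup cannot decrease. The bound then follows by monotonicity. The same argument covers approximate payoffs and Q-learning.

**Keywords:** Markov decision processes, greedy policies, performance loss, monotonicity

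## 1. Introduction

A learning system rarely knows the optimal value function of its task, so it usually acts greedily on an approximation. Singh and Yee (1994), sharpening a result of Bertsekas (1987), bounded the resulting loss by examining a state at which the loss is largest. The textbook proof uses contraction in the maximum norm (Bertsekas & Tsitsiklis, 1996, Proposition 6.1). Both proofs show that the loss is at most two error terms plus a discounted copy of itself, and recent treatments do the same (Rawat, 2026; Mortensen & Talebi, 2026). Is it necessary to track how the errors accumulate?

This note shows that it is not. A greedy policy does not depend on the overall level of the approximation, so that level may be chosen freely. At the right level, one backup certifies the performance of the policy over the whole infinite horizon.

The tools are classical. The certificate is the monotonicity argument behind policy improvement (Howard, 1960; Blackwell, 1965). Shifting by a constant to make that argument applicable underlies the residual bounds of MacQueen (1966) and Porteus (1971), and a standard convergence proof for optimistic policy iteration (Bertsekas, 2012). Sidford et al. (2018a, 2018b) lower their sampled estimates to maintain the same certificate, in order to avoid the factor $1/(1-\gamma)$ in the loss bound. The contribution here is the observation that a single shift, read directly from the hypothesis, proves the loss bound itself with its exact constant.

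## 2. Problem statement and theorem

The setting is that of Singh and Yee (1994). A Markov decision process (MDP) has a finite state set $X$, finite action sets $A(x)$, expected payoffs $R(x,a)$, transition probabilities $P_{xy}(a)$, and a discount factor $\gamma\in[0,1)$. A policy $\mu$ assigns an action to each state. Its value function is

$$V_\mu(x)=E_\mu\Big\{\sum_{t=0}^{\infty}\gamma^t r_t \,\Big|\, x_0=x\Big\},$$

where $x_t$ is the state and $r_t$ the payoff at time $t$. Fix an optimal policy $\pi^*$ and write $V^*=V_{\pi^*}$. The *loss* of a policy $\pi$ is $V^*-V_\pi$. Inequalities between functions hold pointwise, and numbers stand for constant functions.

The *backup* of a function $V:X\to\mathbb{R}$ under $\mu$ is

$$(T_\mu V)(x)=R(x,\mu(x))+\gamma\sum_{y\in X}P_{xy}(\mu(x))\,V(y).$$

A policy $\pi$ is *greedy* for $V$ if its action maximizes this expression at every state, that is, if $T_\mu V\le T_\pi V$ for all $\mu$. Ties may be broken in any way.

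Since the sum is an average, $T_\mu$ preserves order, and $T_\mu(V-c)=T_\mu V-\gamma c$ for every constant $c$. In particular, $V$ and $V-c$ have the same greedy policies. By conditioning on successive transitions, $T_\mu^nV$ is the expectation of $\sum_{t<n}\gamma^tr_t+\gamma^nV(x_n)$. Hence $T_\mu V_\mu=V_\mu$, and $T_\mu^nV\to V_\mu$ for every $V$.

**THEOREM** (Singh & Yee, 1994). *If $|V^*-\tilde V|\le\epsilon$ and $\pi$ is greedy for $\tilde V$, then*

$$V^*-V_\pi\le\frac{2\gamma\epsilon}{1-\gamma}.$$

**Proof:** Let $k=2\epsilon/(1-\gamma)$ and $W=\tilde V+\epsilon-k$. Then $\pi$ is greedy for $W$, and $V^*-k\le W\le V^*-\gamma k$, because $k-2\epsilon=\gamma k$. Therefore

$$W\;\le\;V^*-\gamma k\;=\;T_{\pi^*}(V^*-k)\;\le\;T_{\pi^*}W\;\le\;T_\pi W. \tag{1}$$

As $T_\pi$ preserves order, $W\le T_\pi W\le T_\pi^2W\le\cdots\to V_\pi$. Thus $V_\pi\ge T_\pi W\ge V^*-\gamma k$. ■

The two corollaries of Singh and Yee follow in the same way.

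**Approximate payoffs.** Suppose that actions are chosen using estimated payoffs $\tilde R$.

**COROLLARY 1.** *Let $|V^*-\tilde V|\le\epsilon$ and $|R-\tilde R|\le\alpha$. If $\pi(x)$ maximizes $\tilde R(x,a)+\gamma\sum_yP_{xy}(a)\tilde V(y)$ at every $x$, then*

$$V^*-V_\pi\le\frac{2\gamma\epsilon+2\alpha}{1-\gamma}.$$

**Proof:** Let $k=(2\epsilon+2\alpha)/(1-\gamma)$ and $W=\tilde V+\epsilon-k$, so that $V^*-k\le W\le V^*-\gamma k-2\alpha$. The policy $\pi$ is greedy for $W$ under the payoffs $\tilde R$, and replacing $\tilde R$ by $R$ changes each backup by at most $\alpha$. So in place of (1) we have

$$W\le V^*-\gamma k-2\alpha\le T_{\pi^*}W-2\alpha\le T_\pi W.$$

As before, $V_\pi\ge T_\pi W$. The loss is therefore at most $\gamma k+2\alpha$, which equals the stated bound. ■

**Q-learning.** In Q-learning (Watkins, 1989), actions are chosen from an approximation $\tilde Q$ of

$$Q^*(x,a)=R(x,a)+\gamma\sum_{y\in X}P_{xy}(a)V^*(y).$$

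We state the result for the loss $V^*-V_\pi$, which is the quantity that Singh and Yee's proof bounds.

**COROLLARY 2.** *If $|Q^*-\tilde Q|\le\epsilon$ and $\pi(x)$ maximizes $\tilde Q(x,a)$ at every $x$, then*

$$V^*-V_\pi\le\frac{2\epsilon}{1-\gamma}.$$

**Proof:** Let $k=2\epsilon/(1-\gamma)$ and $Q=\tilde Q+\epsilon-k$, so that $Q^*-k\le Q\le Q^*-\gamma k$. Put $W=V^*-k$. Since $V^*(x)=Q^*(x,\pi^*(x))$,

$$W(x)\le Q(x,\pi^*(x))\le Q(x,\pi(x))\le Q^*(x,\pi(x))-\gamma k=(T_\pi W)(x).$$

Iterating $T_\pi$ gives $V_\pi\ge W$. ■

## 3. Discussion

The proof explains the constant. The hypothesis confines $\tilde V$ to a band of width $2\epsilon$ around $V^*$, and this band can be moved without changing the policy. If its lower edge is placed at $V^*-k$, an optimal backup raises that edge to $V^*-\gamma k$. The lower edge lands on the upper edge exactly when $k-\gamma k=2\epsilon$, and the upper edge is then a lower bound on $V_\pi$.

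For comparison, here are the two shortest earlier arguments that we know. The contraction proof uses the maximum norm and the operator $TV=\max_\mu T_\mu V$. From the optimality equation $TV^*=V^*$ and the contraction properties of $T$ and $T_\pi$, it obtains

$$\begin{aligned}
\|V^*-V_\pi\|&\le\|TV^*-T\tilde V\|+\|T_\pi\tilde V-T_\pi V_\pi\|\\
&\le\gamma\epsilon+\gamma\|\tilde V-V_\pi\|\le2\gamma\epsilon+\gamma\|V^*-V_\pi\|,
\end{aligned}$$

and then solves for the loss. The one-sided proof is Singh and Yee's argument in operator form (cf. Rawat, 2026, Theorem 9). It first establishes

$$V^*\le T_{\pi^*}\tilde V+\gamma\epsilon\le T_\pi\tilde V+\gamma\epsilon\le T_\pi V^*+2\gamma\epsilon.$$

It then subtracts $V_\pi=T_\pi V_\pi$ to obtain a recursion for the loss. The recursion is solved at a worst state, or summed along trajectories as in the performance difference lemma (Kakade & Langford, 2002).

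Each of these arguments has three quantitative steps: it carries the error through the optimal backup, carries it through the greedy backup, and accumulates the result over time. Only the first remains in (1). The second is replaced by the invariance of greedy policies under a shift, and the third by the fact that a nondecreasing sequence lies below its limit. No norm, contraction estimate, optimality equation, worst state, or recursion for the loss is used. Since the earlier proofs are already short, the saving lies in the number of estimates more than in the number of lines. The price is that $k$ must be chosen at the outset.

The closest earlier argument in method is the one behind the MacQueen–Porteus bound

$$V_\pi\ge T\tilde V+\frac{\gamma}{1-\gamma}\min_{x\in X}\,(T\tilde V-\tilde V)(x).$$

One could prove this bound and then recover the theorem by estimating both of its terms. Choosing the shift from the band makes the residual and these further estimates unnecessary. We have not seen the theorem derived as in (1), although an argument built from such familiar parts may have been noticed before.
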